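# A counting proof of the equivalence of formulations for Ordered Weighted Average combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing an Ordered Weighted Average of several cost functions requires a model that sorts their values. Fernández, Pozo and Puerto proposed a family of mixed integer formulations for this problem and showed that most of the sorting constraints can be dropped without changing the optimal solutions. We derive this result for all the relaxations at once from one counting lemma, with no exchange argument and under a weaker assumption on the big-$M$ constant. The proof covers all non-negative weights. If the auxiliary variables are counted as part of a solution, the original statements need qualifications, which we determine exactly for the assignment-based formulations. We also give short proofs of the accompanying polyhedral results, one of them in corrected form.

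**Keywords:** Ordered Weighted Average, combinatorial optimization, mixed integer formulations.

## 1 Introduction

When a combinatorial object is evaluated by several comparable cost functions, a compromise solution can be selected by aggregating their values. The Ordered Weighted Average (OWA) of Yager (1988) does so by sorting the values and giving a weight to each position. For non-increasing weights the objective is convex, and it can be linearized with continuous variables alone (Ogryczak and Śliwiński, 2003; see also Galand and Spanjaard, 2012). For general non-negative weights, the sorting is modeled with binary variables.

Fernández, Pozo and Puerto (2013), hereafter FPP, start from a formulation in which an assignment matrix places the cost functions in positions and ordering constraints sort the values of the positions. Their central result is that a reformulation and three relaxations of this model preserve its optimal solutions (Properties 1, 4, 5 and 7). Each relaxation has its own proof. The first perturbs the continuous variables. The second selects an extremal overloaded row of the assignment matrix and performs an exchange. The third uses a case analysis and a further modification of the matrix. All our references to FPP concern the arXiv text.

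The closest earlier idea is that the $j$-th largest value is the least threshold exceeded by at most $j-1$ values. With binary variables marking the exceptions, this underlies the mixed integer models compared by Ogryczak and Olender (2012), in a line of work going back to Yager (1996). It is also visible in FPP's formulations with relative positions. It does not apply as it stands to the second relaxation, where the multiplier of the big-$M$ constant can be negative. Our observation is that the count remains valid for arbitrary integer multipliers, provided that their sum is at most $j-1$. In each relaxation this bound is obtained by adding up constraints, so one argument replaces all three.

The phrase "same optimal solutions" has two readings. For solutions of the combinatorial problem, we prove it for all formulations and all non-negative weights. For full vectors, auxiliary variables included, it is not always true. We prove it in every case in which it holds for the three relaxations under FPP's assumptions, and we disprove it in the others.

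Section 2 states the problem and the assumption on $M$. Sections 3.1 and 3.2 contain the whole proof of the main theorem. Section 3.3 transfers it to the other formulations of FPP, and Section 3.4 shows that its qualifications are necessary. Section 4 treats dimension and facets, and Section 5 concludes.

## 2 The Ordered Weighted Average problem

Let $Q\subseteq\mathbb R^n$ be non-empty, let $P=\{1,\dots,p\}$, and let $C\in\mathbb R^{p\times n}$ have rows $C^i$, $i\in P$. For $x\in Q$, denote by $v(x)$ the vector $Cx$ rearranged so that $v_1(x)\ge\dots\ge v_p(x)$. Given weights $\omega_1,\dots,\omega_p\ge0$, the OWA problem (OWAP) is

$$\min_{x\in Q}\ \omega'v(x).$$

Throughout, $M$ is a constant such that

$$C^ix-C^kx\le M\qquad x\in Q,\ i,k\in P. \tag{H}$$

In particular $M\ge0$. We call (H) *strict* if all these inequalities are strict.

**Remark 1.** FPP take $M$ to be an upper bound on the costs, and the proof of their Property 5 uses $0\le C^ix<M$. This implies that (H) holds and is strict. An upper bound on the costs alone is not sufficient, as Example 2 will show.

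## 3 Formulations for the OWAP and their equivalence

### 3.1 A lower bound on the sorted values

**Lemma 1.** *Let $x\in Q$, $j\in P$ and $t\in\mathbb R$. Suppose that integers $a_1,\dots,a_p$, of any sign, satisfy*

$$\sum_{i\in P}a_i\le j-1\qquad\text{and}\qquad C^ix\le t+Ma_i\quad(i\in P).$$

*Then $t\ge v_j(x)$.*

**Proof.** If $t<v_j(x)$, then $Ma_i>C^ix-v_j(x)$ for all $i$. The right hand side is always at least $-M$, by (H), and it is non-negative for at least $j$ indices. Hence every $a_i$ is at least $0$, and at least $j$ of them are at least $1$. This contradicts $\sum_ia_i\le j-1$. $\square$

### 3.2 Formulations with position variables

Let the binary variable $z_{ij}$ indicate that cost function $i$ is placed in position $j$, and let $\theta_j$ represent the value of that position. Each formulation minimizes $\omega'\theta$ over $x\in Q$, $z\in\{0,1\}^{p\times p}$ and $\theta\in\mathbb R^p$, subject to some of the following constraints:

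$$\sum_{i\in P}z_{ij}=1\qquad j\in P, \tag{1}$$

$$\sum_{i\in P}z_{ij}\le1\qquad j\in P, \tag{1′}$$

$$\sum_{j\in P}z_{ij}=1\qquad i\in P, \tag{2}$$

$$C^ix\le\theta_j+M(1-z_{ij})\qquad i,j\in P, \tag{3⁰}$$

$$C^ix\le\theta_j+M\Big(1-\sum_{k\ge j}z_{ik}\Big)\qquad i,j\in P, \tag{3}$$

$$C^ix\le\theta_j+M\sum_{k<j}z_{ik}\qquad i,j\in P, \tag{3′}$$

$$\theta_j\ge\theta_{j+1}\qquad j\in P,\ j<p. \tag{4}$$

| Formulation | Domain | Constraints |
|---|---|---|
| $F^z_0$ | $\Omega^z_0$ | (1), (2), (3⁰), (4) |
| $F^z$ | $\Omega^z$ | (1), (2), (3), (4) |
| $F^z_{R1}$ | $\Omega^z_{R1}$ | (1), (2), (3) |
| $F^z_{R2}$ | $\Omega^z_{R2}$ | (1), (3) |
| $F^z_{R3}$ | $\Omega^z_{R3}$ | (1′), (3′) |

*Table 1: The five formulations of FPP with position variables.*

**Property 2.** $\ \Omega^z_0=\Omega^z\subseteq\Omega^z_{R1}\subseteq\Omega^z_{R2}\cap\Omega^z_{R3}$.

**Proof.** Under (2), constraints (3) and (3′) coincide, so the inclusions only drop or weaken constraints. Also, (3) implies (3⁰). Conversely, take a point of $\Omega^z_0$, fix $i$, and let $k$ be the index with $z_{ik}=1$. For $j\ge k$, (3) is the same as (3⁰). For $j<k$, it holds because $C^ix\le\theta_k\le\theta_j$. $\square$

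**Theorem 3.** *Let $F$ be any formulation in Table 1.*

*(a) Every feasible point $(x,z,\theta)$ of $F$ satisfies $\theta\ge v(x)$, and for each $x\in Q$ there is a feasible point with $\theta=v(x)$.*

*(b) $F$ and the OWAP have the same optimal value and the same optimal vectors $x$. A feasible point of $F$ is optimal if and only if $x$ solves the OWAP and $\theta_j=v_j(x)$ whenever $\omega_j>0$. Every optimal triple of $F^z$ is optimal for $F$.*

*(c) If all weights are positive, the five formulations have the same optimal pairs $(x,\theta)$, and $F^z_0$, $F^z$ and $F^z_{R1}$ have the same optimal triples. So does $F^z_{R2}$ if, in addition, (H) is strict.*

**Proof.** (a) By Property 2, a feasible point lies in $\Omega^z_{R2}$ or in $\Omega^z_{R3}$. Fix $j$, and let $a_i$ be the integer multiplying $M$ in (3) or (3′), respectively. In the first case, (1) gives $\sum_ia_i=p-(p-j+1)=j-1$. In the second, (1′) gives $\sum_ia_i\le j-1$. Lemma 1 yields $\theta_j\ge v_j(x)$.

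Given $x\in Q$, let $z$ be the matrix of a permutation that sorts $Cx$, and put $\theta=v(x)$. Then (3⁰) holds with equality when $z_{ij}=1$, and it follows from (H) otherwise. This *sorted triple* lies in $\Omega^z_0$, and hence in all five domains.

(b) Write $\omega'\theta=\omega'v(x)+\sum_j\omega_j(\theta_j-v_j(x))$. By (a), the terms of the sum are non-negative, and for each $x\in Q$ they can all be made zero. This proves the first two assertions. The third then follows from Property 2.

(c) By (b), the optimal pairs are the pairs $(x,v(x))$ with $x$ optimal for the OWAP. In particular, every optimal triple satisfies (4). It remains to check (2) for an optimal triple of $F^z_{R2}$. Constraint (3) with $j=1$ gives

$$M\Big(\sum_{k\in P}z_{ik}-1\Big)\le v_1(x)-C^ix<M .$$

Thus each of the $p$ row sums of $z$ is at most $1$. By (1) they add up to $p$, so (2) holds. $\square$

### 3.3 Formulations with value variables or relative positions

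FPP obtain five formulations $F^{zy}_0,\dots,F^{zy}_{R3}$ by substituting $\theta_j=\sum_iy_{ij}$, with $y\in\mathbb R^{p\times p}$. The map $y\mapsto\theta$ is onto, so a point is feasible or optimal exactly when its image is. Theorem 3 therefore applies to these formulations as well.

Four further formulations use $s\in\{0,1\}^{p\times p}$ in place of $z$, with the constraints

$$\sum_{i\in P}s_{ij}=j-1\qquad j\in P, \tag{5}$$

$$s_{ij}\le s_{i,j+1}\qquad i,j\in P,\ j<p, \tag{6}$$

$$C^ix\le\theta_j+Ms_{ij}\qquad i,j\in P. \tag{7}$$

Formulation $F^s$ imposes (4)–(7). Then $F^s_{R1}$ drops (4), $F^s_{R2}$ also drops (6), and $F^s_{R3}$ also weakens (5) to "$\le$".

**Property 4.** *Parts (a) and (b) of Theorem 3 hold for these four formulations, with $s$ in place of $z$. If all weights are positive, $F^s$ and $F^s_{R1}$ have the same optimal triples. So do $F^s_{R2}$ and $F^s_{R3}$ if, in addition, $Cx$ has distinct components for every optimal $x$.*

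**Proof.** Lemma 1 with $a_i=s_{ij}$ gives $\theta\ge v(x)$. Equality is attained in $F^s$ by taking a sorted triple and putting $s_{ij}=\sum_{k<j}z_{ik}$. This proves (a), and (b) follows as before.

With positive weights, an optimal triple has $\theta=v(x)$, so it satisfies (4). If there are no ties, (7) forces $s_{ij}=1$ for the $j-1$ largest costs, and the rest of column $j$ must vanish. This gives (5) and (6). $\square$

### 3.4 Optimal solutions in the space of all variables

FPP state their Properties 4, 5 and 7 for triples and for all non-negative weights. The next result determines when these statements are true.

**Proposition 5.** *Suppose that $p\ge2$, that (H) is strict, and that the OWAP has an optimal solution. The set of optimal triples of $F^z$*

1. *equals that of $F^z_{R1}$ if and only if $\omega_j>0$ for all $j\ge2$;*
2. *equals that of $F^z_{R2}$ if and only if $\omega_j>0$ for all $j$;*
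3. *never equals that of $F^z_{R3}$.*

**Proof.** Sufficiency in statement 2 is Theorem 3(c). Under the condition in statement 1, an optimal triple of $F^z_{R1}$ has $\theta_1\ge v_1(x)$ and $\theta_j=v_j(x)$ for $j\ge2$, so it satisfies (4).

For the remaining claims, modify an optimal sorted triple in one of three ways.

- Raise some $\theta_j$, $j\ge2$, above $\theta_1$. The new point lies in $\Omega^z_{R1}\subseteq\Omega^z_{R2}$ and violates (4). It is optimal if $\omega_j=0$.
- Move the $1$ in the first column of $z$ to another row, and add $M$ to $\theta_1$. No right hand side of (3) decreases, so the new point lies in $\Omega^z_{R2}$. It violates (2), and it is optimal if $\omega_1=0$.
- Set the last column of $z$ to zero. This column does not occur in (3′), so the new point is optimal for $F^z_{R3}$. It violates (1). $\square$

**Remark 2.** Applied to any sorted triple, these modifications show that $\Omega^z\subsetneq\Omega^z_{R1}\subsetneq\Omega^z_{R2}$ and $\Omega^z_{R1}\subsetneq\Omega^z_{R3}$ for $p\ge2$. Lemma 6 and Proposition 8 of FPP also assert that $\Omega^z_{R2}\subseteq\Omega^z_{R3}$, which Example 1 refutes. The inclusion does hold, as an equality, once $z$ is projected out. Indeed, raising $\theta$ preserves feasibility in the three relaxations, so by Theorem 3(a) each of them projects onto $\{(x,\theta):x\in Q,\ \theta\ge v(x)\}$.

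In the following examples $Q$ consists of a single point $x$, and $\bar z=\begin{pmatrix}0&0\\1&1\end{pmatrix}$.

**Example 1.** Let $Cx=(1,0)'$, $M=2$ and $\theta=(2,0)'$. Then $(x,\bar z,\theta)\in\Omega^z_{R2}$, but (3′) for $i=1$, $j=2$ reads $1\le0$.

If instead $M=1$ and $\theta=(1,0)'$, then $(x,\bar z,\theta)$ is optimal for $F^z_{R2}$ for all weights, and it violates (2). Thus strictness is needed in Theorem 3(c).

**Example 2.** Let $Cx=(0,-3)'$, $\omega=(1,1)'$ and $M=1$. Here $M$ exceeds every cost, but (H) fails. The OWAP has value $-3$. Formulation $F^z$ has value $-1$, attained at $\theta=(0,-1)'$. Formulation $F^z_{R2}$ has value $-2$, attained at $\bar z$ and $\theta=(-1,-1)'$.

**Example 3.** Let $p=3$, $Cx=0$ and $\theta=0$, and let $s$ have columns $(0,0,0)'$, $(1,0,0)'$ and $(0,1,1)'$. This point is optimal for $F^s_{R2}$ and $F^s_{R3}$, and it violates (6). Thus the condition on ties in Property 4 cannot simply be omitted.

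## 4 Dimension and facets

In this section $p\ge2$ and $Q$ is compact, for instance finite. The dimension of a set is that of its affine hull. A valid inequality defines a facet of $\Omega^z_0$ if the points of $\Omega^z_0$ where it is tight form a set of dimension $\dim\Omega^z_0-1$.

Let $K$ be an upper bound on all costs over $Q$, and let $\Pi$ be the set of permutation matrices. The convex hull of $\Pi$ is the set of non-negative solutions of (1)–(2) (Birkhoff, 1946). This system has rank $2p-1$ and a positive solution, so $\dim\Pi=(p-1)^2$.

**Proposition 6.** *The dimension of $\Omega^z_0$ is $p^2-p+1+\dim Q$, and each inequality (4) defines a facet.*

**Proof.** Let $T=\{\theta:\theta_1\ge\dots\ge\theta_p\ge K\}$. Then

$$Q\times\Pi\times T\ \subseteq\ \Omega^z_0\ \subseteq\ Q\times\Pi\times\mathbb R^p,$$

and both products have dimension $\dim Q+(p-1)^2+p$. The equation $\theta_j=\theta_{j+1}$ cuts out a subset of $T$ of dimension exactly $p-1$, which proves the second claim. $\square$

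Proposition 10 of FPP also asserts that (3⁰) defines a facet for $j=p$. This requires adjusting the coefficients. We use the standard device of giving each alternative its own best big-$M$ constant (see Trespalacios and Grossmann, 2015). Put $M_{ik}=\max_{x\in Q}(C^ix-C^kx)$, so that $M_{ii}=0$ and $M_{ik}\le M$.

**Proposition 7.** *For each $i\in P$, the inequality*

$$C^ix\le\theta_p+\sum_{k\ne i}M_{ik}z_{kp} \tag{8}$$

*defines a facet of $\Omega^z_0$. The inequality $C^ix\le\theta_p+M(1-z_{ip})$ defines a facet if and only if $M_{ik}=M$ for all $k\ne i$. In particular, it does not when (H) is strict.*

**Proof.** If $z_{kp}=1$, then $\theta_p\ge C^kx\ge C^ix-M_{ik}$, so (8) is valid. Let $S$ be the set of points of $\Omega^z_0$ where it is tight. Since (8) is not tight for large $\theta_p$, we have $\dim S\le\dim\Omega^z_0-1$.

Take any $z\in\Pi$, and let $k$ satisfy $z_{kp}=1$. By (H), $S$ contains $(x,z,\theta)$ whenever $x$ attains $M_{ik}$ and

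$$\theta_1\ge\dots\ge\theta_{p-1}\ge K,\qquad\theta_p=C^kx.$$

Hence $S$ projects onto $\Pi$. When $k=i$, every $x\in Q$ qualifies, so one fiber of this projection has dimension at least $\dim Q+p-1$. By the rank–nullity theorem,

$$\dim S\ge\dim\Pi+\dim Q+p-1=\dim\Omega^z_0-1.$$

By (1), the slack of the second inequality equals the slack of (8) plus $\sum_{k\ne i}(M-M_{ik})z_{kp}$. If all these coefficients vanish, the two inequalities agree on $\Omega^z_0$. If $M_{ik}<M$ for some $k\ne i$, the second inequality is tight only within $S\cap\{z_{kp}=0\}$. This set has smaller dimension than $S$, because $S$ contains points with $z_{kp}=1$. $\square$

## 5 Conclusions

The fourteen formulations considered here are valid for a common reason: in position $j$ they imply big-$M$ inequalities whose integer multipliers add up to at most $j-1$. This forces $\theta\ge v(x)$ at every feasible point, and sorting attains the bound. The omitted assignment and ordering constraints therefore affect neither the optimal value nor the optimal vectors $x$. The proof of Theorem 3 uses no structure of $Q$ and no linearity of the costs, so it applies to any real cost functions satisfying (H).
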